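# Closed-Loop Learning of Linear RNNs on Integrator Chains: Stabilization, Stages and a Chebyshev Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) trained in closed loop have been observed to learn in stages, with a loss plateau that ends when the agent–environment system becomes stable. We give a rigorous theory of this transition for gradient flow on linear RNNs. The network starts with stable recurrence, a small input–output gain and nondegenerate gradients. The environment has one input, one output, and a chain of $k\ge2$ integrators as its only slow dynamics. We prove that training on long episodes of fixed length finds a stabilizing controller, without regularization or a curriculum. While the gain remains small, the loss then decays with training time as $\tau^{-k/(k+2)}$. In this regime learning reduces to two order parameters for every $k$, and the closed-loop frequencies converge, up to scale, to the zeros of a Chebyshev polynomial. For geometrically distributed episode lengths and a sufficiently small initial gain, we also solve the limiting dynamics before stabilization. When damping is hard to adjust independently of stiffness, this solution has three stages and an explicit plateau. We prove a corresponding plateau for the double integrator with fixed-length episodes. Convergence to the optimal controller is not addressed.

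## 1 Introduction

An agent that learns to control a body usually begins with a feedback loop that does not work. Ger and Barak [1] studied how an RNN leaves this regime. On the double integrator they found a rapid drop in the loss, a plateau during which the loop is unstable, and renewed progress once it is stable. They found similar plateaus on longer chains of integrators. Networks trained by open-loop imitation instead passed through a large peak of closed-loop loss. Their account of the plateau, for rank-one networks on the double integrator, uses a surrogate loss that mixes short-term control and long-term stability with an adjustable weight.

Existing theory does not determine whether gradient learning must make this transition, or what it does along the way. Solvable models of learning dynamics mostly concern open-loop tasks [2–5]. Guarantees for policy optimization typically concern stabilizing controllers [6, 7], or obtain one by changing the discount factor during training [8–10]. The difficulty is that an untrained loop sits at a Jordan block on the stability boundary. There the eigenvalues are not Lipschitz in the weights, and the finite-episode loss oscillates increasingly rapidly as episodes grow longer.

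Here we analyze gradient flow on the actual weights of a linear RNN, from a small initial gain through stabilization. We first prove a gradient inequality that is uniform in episode length and width and also holds for unstable loops. It shows that training stabilizes every integrator chain, and it determines the exponents of the subsequent low-gain learning curve. We then derive the limiting dynamics. Although there are $k$ slow modes, only their total *stiffness* and total *damping* remain free, because learning arranges the modes in a universal pattern. For geometric episode lengths, the stages follow from an explicit solution with no fitted parameter.

## 2 Preliminaries

We write $\rho(\cdot)$ for spectral radius, $D=d/dt$, and $[s^j]F$ for a Taylor coefficient at zero. Time within an episode is $t$, and training time is $\tau$.

**Environment.** The environment is
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad \mathbb E\,x_0x_0^\top=\mathrm{Id},$$
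with scalar $u_t,y_t$. It equals, or is close to, a fixed reference system $(A_*,B_*,C_*)$ of *order* $k\ge2$. This means that $A_*$ has eigenvalue $1$ with algebraic multiplicity $k$, its other eigenvalues lie in the open unit disk, and
$$C_*(\lambda-A_*)^{-1}B_*=\frac{n(\lambda)}{(\lambda-1)^k},\qquad n(1)\ne0 .$$
The $k$-integrator of [1], with one sensor and one actuator, has $n\equiv1$. Delays and stable actuator dynamics are also allowed. Define
$$\varphi(s)=n(e^s)\Big(\frac{s}{e^s-1}\Big)^k,\qquad H_*=\Big\|\lim_{\lambda\to1}(\lambda-1)^k(\lambda-A_*)^{-1}\Big\|_F^2>0 .$$
For the $k$-integrator, $H_*=1$.

**RNN model.** The agent is $h_{t+1}=Wh_t+my_{t+1}$, $u_t=z^\top h_t$, with $h_0=0\in\mathbb R^N$. Its transfer function and the coupled system matrix are
$$K(\lambda)=\sum_{j\ge0}g_j\lambda^{-j},\quad g_j=z^\top W^jm,\qquad P=\begin{bmatrix}A&Bz^\top\\ mCA&W+mCBz^\top\end{bmatrix}.$$
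The weights are a smooth function of trainable parameters $\theta$. This includes training all weights, a subset of them, or the factors of a low-rank $W$.

**Closed-loop learning setup.** Fix $\beta\ge0$ and let $c_t=\mathbb E(|x_t|^2+\beta u_t^2)$. We consider
$$L=\sum_{t=1}^Tc_t\quad\text{(fixed length)},\qquad L=\sum_{t\ge1}e^{-t/T}c_t\quad\text{(geometric length)},$$
with $T\ge3$. The first is the loss of [1] up to normalization. The second is the expected cost of an episode that reaches step $t$ with probability $e^{-t/T}$. Training is $d\theta/d\tau=-\nabla L$, and $\ell$ denotes the length of the path traced by $\theta$. Clipping the gradient norm in this flow changes its speed but not its path.

**Initialization.** Fix $M\ge1$ and $r\in(0,1)$, with $r$ larger than the moduli of the stable eigenvalues of $A_*$. The following assumptions on the initial point $\theta_0$ hold throughout.

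- **(A1) Stable recurrence.** We have $|m|,|z|\le M$ and $\|(\lambda-W)^{-1}\|\le M$ for $|\lambda|\ge r$. The first two derivatives of the weights with respect to $\theta$ are bounded by $M$ on the unit ball around $\theta_0$.
- **(A2) Small gain.** A small number $\kappa\ge0$ bounds both $\sup_{|\lambda|\ge r}|K(\lambda)|$ and the distance from $(A,B,C)$ to the reference system.
- **(A3) Nondegeneracy.** The vectors $d_j=-\nabla_\theta[s^{k-j}]\big(\varphi(s)K(e^s)\big)$, $j=1,\dots,k$, have Gram matrix $\Gamma\succeq \mathrm{Id}/M$.

Condition (A3) says that training can vary $K(1),\dots,K^{(k-1)}(1)$ independently. For example, suppose that $z$ is trained from zero, $\rho(W)<1$, and $m,Wm,\dots,W^{k-1}m$ are independent. On the reference system, all three conditions then hold for some $M,r$, with $\kappa=0$. Thus $k$ neurons suffice. Section 5 treats Gaussian initialization.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the reference system, $\beta$, $M$ and $r$. They do not depend on $N$ or $T$.

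## 3 Closed-loop training stabilizes the loop where imitation destabilizes it

The initial loop may be unstable, and its loss may be exponentially large in $T$. The first result shows that the ordinary episode loss is enough to stabilize it.

**Theorem 1 (stabilization).** *Use fixed-length episodes, and set*
$$\ell_0=\kappa^{1/k}+\frac{(\log T)^2}{T}.$$
*There is a constant $C_0$ such that gradient flow reaches every path length $\ell\in[C_0\ell_0,1/C_0]$. At that moment,*
$$1-\rho(P)\asymp\ell,\qquad L\asymp\ell^{-k},\qquad \tau\asymp\ell^{k+2}.\tag{1}$$
*Moreover, every parameter within distance $\ell$ of $\theta_0$ has $L\gtrsim\ell^{-k}$.*

In this range the loss decays as $\tau^{-k/(k+2)}$, and it is within a constant factor of the best loss available at the distance traveled. The theorem also ties progress to stability. If $\kappa\le T^{-k}$ and $T$ is large, the per-step loss $L/T$ cannot fall below order $T^{k-1}/(\log T)^{2k}$ until the loop has become stable.

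For comparison, imitation of a teacher with impulse response $g^*$ on white-noise inputs is gradient flow on $\sum_{j<T}(1-j/T)(g_j-g_j^*)^2$.

**Proposition 2 (exponential loss under imitation).** *Let $k\ge3$ and $|g_j^*|\le M$. Suppose that imitation initially changes the static gain, with $|dK(1)/d\tau|\ge1/M$ at $\tau=0$. For a sufficiently large constant $C_0$ and all $T\ge C_0$, at every path length $\ell\in[C_0\kappa,1/C_0]$ with $\ell>0$, the student and its fixed-length loss satisfy*
$$\log\rho(P)\gtrsim\ell^{1/k},\qquad \log L\gtrsim T\ell^{1/k}.$$

After traveling the same small, fixed distance from the same weights, one learner has loss bounded in $T$ and the other has loss exponential in $T$. This holds even if the teacher stabilizes the environment.

## 4 Exact learning dynamics for long episodes

### 4.1 Two order parameters and a Chebyshev spectrum

Near initialization, $P$ has $k$ slow eigenvalues $\lambda_j$ close to $1$, and its other eigenvalues have modulus below $r$. Let $\varepsilon=0$ for fixed length and $\varepsilon=1/(2T)$ for geometric length. Define
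$$s_j=\log\lambda_j-\varepsilon,\qquad \chi(s)=\prod_{j=1}^k(s-s_j)=s^k+a_1s^{k-1}+\dots+a_k .$$
We call $a_1$ the damping and $a_2$ the stiffness. In terms of the double-integrator gains in [1], $a_2\approx k_1$ and $a_1\approx k_2-k_1+2\varepsilon$.

Project $d_1,d_2$ onto the orthogonal complement of $d_3,\dots,d_k$, and write the Gram matrix of the projections as
$$\Gamma_{\rm eff}=\nu\begin{bmatrix}c^2+\delta&-c\\-c&1\end{bmatrix},\qquad \nu,\delta>0 .$$
The number $c$ is the damping lost when stiffness is raised by one unit with the smallest weight change, keeping $a_3,\dots,a_k$ fixed. The number $\delta$ measures how easily damping can be changed on its own.

**Theorem 3 (limiting dynamics and spectrum).** *Consider a sequence of networks, of arbitrary widths, with $T\to\infty$ and $\Gamma$ convergent. Let $\nu,c,\delta$ refer to the limit. Assume one of the following:*

- *(F) Episodes have fixed length, and $\eta$ is any scale with $\ell_0\ll\eta\ll1$. Set $\zeta_0=0$.*
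- *(G) Episodes have geometric length, $\kappa=o(T^{-k})$, and $\eta=1/T$. Set $\zeta_0=k/2$.*

*At time $\tau=\eta^{k+2}\sigma$, locally uniformly in $\sigma>0$,*
$$\frac a\eta\to(\zeta,p,0,\dots,0),\qquad \eta^kL\to\mathcal E(\zeta,p)=\frac{H_*}{2\zeta}\Big(\frac{k-1}{p}\Big)^{k-1}.$$
*Here $(\zeta,p)$ is the unique positive solution of*
$$\frac{d}{d\sigma}\begin{bmatrix}\zeta\\p\end{bmatrix}=-\Gamma_{\rm eff}\nabla\mathcal E,\qquad(\zeta,p)(0^+)=(\zeta_0,0).\tag{2}$$
*With $\vartheta_j=j\pi/(k+1)$, the slow eigenvalues can be labeled so that*
$$\frac{\arg\lambda_j}{\sqrt\eta}\to2\sqrt{\frac p{k-1}}\cos\vartheta_j,\qquad \frac{\log|\lambda_j|}{\eta}\to\frac{\zeta_0}{k}-\frac{2\zeta}{k+1}\sin^2\vartheta_j.\tag{3}$$

The numbers $\cos\vartheta_j$ are the zeros of the Chebyshev polynomial $U_k$. The ratios between frequencies and the division of damping among modes therefore depend only on $k$. They do not depend on the width, the trained weights, the control penalty or the stable part of the environment. For a triple integrator, the real mode receives half of the damping and each oscillating mode receives a quarter.

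Equation (2) can be solved exactly. The time change $d\xi=\nu\mathcal E\,d\sigma/(\zeta p)$ makes it linear:
$$\frac{d\zeta}{d\xi}=-c(k-1)\zeta+(c^2+\delta)p,\qquad \frac{dp}{d\xi}=(k-1)\zeta-cp.\tag{4}$$
Its exponents $\mu_-<0<\mu_+$ are the roots of $\mu^2+ck\mu-(k-1)\delta$. In case (F), the solution is the ray $\zeta=(c+\mu_+)p/(k-1)$, with $p\propto\sigma^{1/(k+2)}$. In case (G),
$$\zeta=\frac k2\,\frac{(c+\mu_+)e^{\mu_+\xi}-(c+\mu_-)e^{\mu_-\xi}}{\mu_+-\mu_-},\qquad p=\frac{k(k-1)}2\,\frac{e^{\mu_+\xi}-e^{\mu_-\xi}}{\mu_+-\mu_-}.\tag{5}$$

### 4.2 Three stages: stiffening, damping, and stable growth

When $c>0$, the two factors of $\mathcal E$ compete. This gives a precise form to the trade-off proposed in [1]. Define
$$\mathcal E_*=H_*(2c)^{k-1},\qquad \zeta_s=\frac{k+1}{4\sin^2\vartheta_1},\qquad \sigma_1=\frac1{\nu c^2\mathcal E_*},\qquad \sigma_2=\frac{k}{4(k+2)}\,\frac{c^2}{\delta}\,\sigma_1 .$$

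**Corollary 4 (three stages).** *In case (G) with $c>0$, the limiting loop is unstable before a unique time $\sigma_s>0$ and stable after it. As $\delta/c^2\to0$, the limiting trajectory separates into the following stages.*

***Stage 1 – Stiffening.*** *On the time scale $\sigma_1$, it moves along $\zeta+cp=k/2$ toward $\zeta=1/2$, $p=(k-1)/(2c)$. The loss falls to $\mathcal E_*$, and the loop is unstable and oscillatory.*

***Stage 2 – Learning to damp.*** *For fixed $\sigma/\sigma_2>0$,*
$$2\zeta\to\Big(1+\frac\sigma{\sigma_2}\Big)^{1/(k+2)},\qquad \frac{cp}{\zeta}\to k-1,\qquad \frac{\mathcal E}{\mathcal E_*}\to\Big(1+\frac\sigma{\sigma_2}\Big)^{-k/(k+2)}.$$
*In particular, the loss stays at $\mathcal E_*$ for $\sigma_1\ll\sigma\ll\sigma_2$.*

***Stage 3 – Stable growth.*** *Stability arrives on the time scale that ends the plateau, with $\sigma_s/\sigma_2\to(2\zeta_s)^{k+2}-1$. The trajectory then approaches the direction and power law of case (F).*

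In the original units, the plateau lies at $L/T\sim H_*(2cT)^{k-1}$.

With fixed-length episodes, the abrupt end of the episode adds an oscillating force of leading order before stabilization. For $k=2$, which includes the main task of [1], the plateau survives this force.

**Proposition 5 (plateau for fixed length).** *Let $k=2$, with fixed length $T\to\infty$, $\kappa=o(T^{-2})$ and $\tau=T^{-4}\sigma$. Suppose $\Gamma$ converges, with $c>0$ and $\delta/c^2$ below a sufficiently small absolute constant. For an absolute constant $C_1$ and all large $T$:*

1. *Throughout $C_1\sigma_1\le\sigma\le\sigma_2/C_1$, the loop is unstable and $\mathcal E_*/C_1\le L/T^2\le C_1\mathcal E_*$.*
2. *The loop is stable at some time $\sigma\le C_1\sigma_2$ after this interval.*

## 5 Application to random networks

The network enters (2) only through $\nu,c,\delta$. For random networks these constants can be computed.

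**Proposition 6.** *On the $k$-integrator, initialize independently $W_{ij}\sim\mathcal N(0,g^2/N)$ with $0<g<1$, $m_i\sim\mathcal N(0,1/N)$, and either $z_i\sim\mathcal N(0,1/N)$ or $z=0$. Train all weights. As $N\to\infty$, (A1)–(A3) hold with probability tending to one, with fixed $M,r$ and $\kappa=O_{\mathbb P}(N^{-1/2})$. The matrix $\Gamma$ converges in probability, and its limit has $c>k/2$. If $z=0$, then $\kappa=0$ and*
$$c=\frac{k-1}{1-g^2},\qquad \delta=\frac{g^2}{(1-g^2)^2}.$$

Theorem 1 and case (F) therefore apply to standard Gaussian initialization when $N,T\to\infty$ at any relative rate. The conflict between stiffness and damping is always present in these networks. The proof traces it to causality: the network has access only to nonnegative lags of its input. With zero initial readout, the duration of the plateau relative to Stage 1 is
$$\frac{\sigma_2}{\sigma_1}=\frac{k(k-1)^2}{4(k+2)\,g^2}.$$
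Weak initial recurrence thus produces a long plateau.

## 6 Discussion

In the low-gain regime, stabilizing an integrator chain is a consequence of ordinary gradient learning. The chain length fixes the exponents of the learning curve and the shape of the learned spectrum. Three numbers describing the network's gradients determine how stiffness and damping evolve.

The stages, the role of the coupled spectrum and the idea of competing objectives are due to Ger and Barak [1]. Their later work [2] derives exact overlap equations for low-rank RNNs and identifies the Gram matrix as the metric of learning. Our reduction has a different origin: long episodes make the loss singular, and this forces $k$ slow modes onto a two-dimensional family at any rank. In control theory, Zheng and Tang [7] exclude spurious local minima for full-order LQG control. Discount schedules provide stabilizing policies under state feedback [8] and in some output-feedback settings [9, 10]. Liu [11] studies flows that reach the stability boundary from the stable side at a simple eigenvalue. To our knowledge, the passage from instability through a multiple eigenvalue has not previously been solved. Stabilizability of integrator chains by small gains is classical [12], and exponential error growth under imitation is known in other settings [13].

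Several limitations remain. We treat linear networks and exact gradient flow, so the finite-step zig-zag reported in [1] is outside the analysis. The theorems cover a small displacement of the weights, over which the controller is nearly linear in its parameters even though the loss is singular. They do not establish final optimality or stability at all later times. For fixed-length episodes with $k\ge3$, we bound the distance to stabilization and determine what follows, but do not determine the earlier trajectory.

Within these limits, (1) and (3) give predictions that can be tested from closed-loop behavior alone, without access to the weights.

## Appendix overview

- **Appendix A** reduces the loss to a function of the slow polynomial.
- **Appendix B** proves the gradient inequality for fixed-length episodes.
- **Appendix C** proves Theorem 1 and Proposition 2.
- **Appendix D** proves Theorem 3, Corollary 4 and Proposition 5.
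- **Appendix E** proves Proposition 6.

Throughout, $\Delta=\kappa+|\theta-\theta_0|+1/T$ is below a sufficiently small constant. Unmarked time integrals and $L^2$ norms are over $[0,T]$ for fixed length. For geometric length they are over $[0,\infty)$, and $\chi$ is assumed Hurwitz, meaning that all its roots have negative real part.

## A The slow system

### A.1 Normal form of the loss

Let $f$ be the inverse Laplace transform of $1/\chi$. It is the convolution of the functions $e^{s_jt}$. Set $I_{ij}=\int f^{(i)}f^{(j)}$ and $I=I_{00}$.

**Lemma A.1.** *The matrix $P$ has exactly $k$ eigenvalues in $|\lambda|\ge r$, all close to $1$. We have $a=O(\kappa+|\theta-\theta_0|+\varepsilon)$ and $\nabla a_j=d_j+O(\Delta)$. Moreover,*
$$L=\sum_{i,j=0}^{k-1}H_{ij}(\theta)I_{ij}(\chi)+R(\theta),\tag{6}$$
*where $H_{ij}$, $R$ and their gradients are $O(1)$, and $H_{00}=H_*+O(\Delta)$.*

*Proof.* By (A1) and the resolvent identity, the first two $\theta$-derivatives of $K$ are bounded on $|\lambda|\ge r$. There $K=O(\kappa+|\theta-\theta_0|)$. With $\mathcal G=C(\lambda-A)^{-1}B$, a Schur complement gives
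$$\det(\lambda-P)=\det(\lambda-A)\det(\lambda-W)(1-\mathcal GK).$$
Fix a small $R_0>0$ with $re^{R_0}<1$, and let $U=\{e^s:|s|<R_0\}$. None of the three factors vanishes in $\{|\lambda|\ge r\}\setminus U$. The logarithms of the eigenvalues in $U$ are the zeros of
$$s^k\frac{\det(e^s-A)}{\det(e^s-A_*)}\big(1-\mathcal G(e^s)K(e^s)\big)=s^k+E(s).$$
Here $E=O(\kappa)-(\varphi+O(\kappa))K(e^s)$, and the $O(\kappa)$ terms are analytic and independent of $\theta$. Rouché's theorem gives exactly $k$ zeros. Their $j$th power sum is
$$-\frac{j}{2\pi\mathrm i}\oint_{|s|=R_0}s^{j-1}\log(1+E/s^k)\,ds .$$
By Newton's identities, their monic polynomial has coefficients $[s^{k-j}]E$ plus analytic terms of at least second order in $E$. Shifting the roots by $\varepsilon$ proves the claims about $a$.

Write $\sum_{t\ge0}(x_t,\sqrt\beta u_t)\lambda^{-t-1}=\Phi(\lambda)x_0$. The transforms of $u$ and $x$ are
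$$\tilde u=\frac{K}{\lambda(1-\mathcal GK)}CA(\lambda-A)^{-1}x_0,\qquad \tilde x=(\lambda-A)^{-1}(x_0+B\tilde u).$$
Thus $\Phi$ and $\nabla\Phi$ are bounded on $|\lambda|=r$ and on $\partial U$. Invert the transform along these two curves. The first contributes $O(r^t)$ and the second $O(e^{R_0t})$, with the same bounds on gradients. All terms in the loss involving the first curve are summable, and they form $R$.

Since $\Phi$ is obtained linearly from $(\lambda-P)^{-1}$, the function $e^{s+\varepsilon}\chi(s)\Phi(e^{s+\varepsilon})$ is analytic in $|s+\varepsilon|\le R_0$. Let $\sum_{i<k}Y_is^i$ be its remainder modulo $\chi$. The contour formula for the remainder bounds $Y_i$ and $\nabla Y_i$. Comparison on the contour with $K=0$, $A=A_*$ gives $\|Y_0\|_F^2=H_*+O(\Delta)$. The contribution of $\partial U$, multiplied by $e^{-\varepsilon t}$, is $\sum_iY_if^{(i)}(t)$.

Finally, the vector $Z=(f^{(i)}f^{(j)})_{i,j<k}$ satisfies $Z'=\mathcal MZ$, where $\mathcal M$ is affine in $a$ and has eigenvalues $s_i+s_j$. With $\Psi(x)=x/(1-e^{-x})$, we have exactly $\sum_{t\ge1}Z(t)=\Psi(\mathcal M)\int Z$, with matching upper limits. At $a=0$, differentiation only raises $i+j$, so this conversion preserves the coefficient of $I_{00}$. In general it changes that coefficient by $O(|a|)$. ∎

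### A.2 Elementary estimates

Write
$$\gamma_j=-\operatorname{Re}s_j,\qquad \alpha=\max(0,-\gamma_1,\dots,-\gamma_k),\qquad \omega=\max(2/T,|s_1|,\dots,|s_k|).$$
Then $\omega\lesssim\Delta^{1/k}$. Vieta's formulas give
$$\sum\gamma_j=a_1,\qquad \sum|\gamma_j|\le a_1+2k\alpha,\qquad \sum|s_j|^2=2a_2-a_1^2+2\sum\gamma_j^2.\tag{7}$$

Suppose $\psi$ solves a homogeneous constant-coefficient equation of order at most $2k$, with roots of modulus at most $\omega$. On any interval $\mathcal J$ of length $1/\omega$, for each fixed $i$,
$$\sup_{\mathcal J}|\psi^{(i)}|^2\lesssim\omega^{2i+1}\int_{\mathcal J}|\psi|^2.\tag{8}$$
Indeed, rescale to $\omega=1$ and use compactness of the set of roots and unit initial data. Covering by such intervals gives $\|\psi^{(i)}\|\lesssim\omega^i\|\psi\|$ on any interval of length at least $1/\omega$.

Since $\prod_{i\ne j}(D-s_i)f=e^{s_jt}$, it follows that
$$I\gtrsim\omega^{2-2k}\int e^{-2\gamma_jt}\,dt\qquad\text{for every }j.\tag{9}$$
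In particular, $I\gtrsim\omega^{1-2k}$ is large. By (6) and (8), $L=(H_*+O(\Delta^{1/k}))I$. For fixed length, (9) and the convolution formula also give
$$e^{2\alpha T}\le L,\qquad |f(t)|\le t^{k-1}e^{\alpha t}.\tag{10}$$

For a real polynomial $q$ of degree below $k$, let $\partial_q$ denote differentiation of $\chi$ in direction $q$. Define
$$\Lambda(q)=-\frac1L\sum H_{ij}\,\partial_qI_{ij},\qquad \Lambda_j=\Lambda(s^{k-j}),\qquad G=1+|(\Lambda_1,\dots,\Lambda_k)|.$$
By (6),
$$-\nabla\log L=\sum_j\Lambda_j\nabla a_j+O(1).\tag{11}$$
Thus (A3) gives $|\nabla\log L|\asymp G$ whenever $G$ exceeds a large constant.

### A.3 Stable loops

We use the classical Routh–Schwarz form [14]. Let $J(b)$ be the tridiagonal matrix whose only nonzero entries are $J_{11}=-b_1$ and $J_{i,i-1}=-J_{i-1,i}=\sqrt{b_i}$ for $i\ge2$. Then $b\mapsto\det(s-J(b))$ is a homeomorphism from $(0,\infty)^k$ onto the real monic Hurwitz polynomials of degree $k$. Expanding the determinant gives
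$$a_1=b_1,\qquad a_2=b_2+\dots+b_k.$$
The other coefficients are polynomials in $b$ with no constant or linear terms. In particular, $|b|\lesssim|a|$.

**Lemma A.2.** *For geometric length, or for fixed length when all $\gamma_j$ exceed a sufficiently large multiple of $(\log T)/T$,*
$$L=\frac{H_*+O(\Delta)}{2b_1\cdots b_k},\tag{12}$$
$$\frac1{b_1}=\Lambda_1+O(1+|b|G),\qquad \frac1{b_i}=\Lambda_2+O(1+|b|G)\quad(i\ge2).\tag{13}$$

*Proof.* For $i<k$, the function $f^{(i)}$ and its first derivatives in $a$ are $O((1+t)^{2k}e^{-t\min\gamma_j})$. In the fixed-length case, extending the integrals to infinity therefore changes $I_{ij}$ and its derivatives by $O(1)$.

Let $Z(t)=e^{Jt}e_1$. Since $J+J^\top=-2b_1e_1e_1^\top$, the Lyapunov equation gives $\int_0^\infty ZZ^\top=\mathrm{Id}/(2b_1)$. Also $Z_k=\sqrt{b_2\cdots b_k}\,f$. Hence
$$\int_0^\infty f^{(i)}f^{(j)}=\frac{e_k^\top J^i(J^\top)^je_k}{2b_1\cdots b_k}.$$
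The numerator is a polynomial in $b$, because a closed walk on a path crosses each edge an even number of times. It equals $1$ when $i=j=0$ and otherwise vanishes at $b=0$. This proves (12).

Differentiation gives $\Lambda(\partial\chi/\partial b_i)=1/b_i+O(1)$, where we use $1/(Lb_i)\lesssim1$. Up to coefficients of size $O(|b|)$, the polynomial $\partial\chi/\partial b_i$ is $s^{k-1}$ for $i=1$ and $s^{k-2}$ for $i\ge2$. This proves (13). ∎

## B A gradient inequality without stability

The next lemma assumes neither stability nor separation of the roots. Its proof tests the gradient against polynomial motions of the roots, a device analogous to loop equations in random matrix theory [15].

**Lemma B.1.** *For fixed length and sufficiently small $\Delta$:*

*(a) $G\gtrsim\min(T,L^{1/(4k)})$.*

*(b) If $L\le T^{4k}$, then $G\gtrsim\min\big(T/\log T,\ |a|^{-3/2},\ L^{1/k}\big)$.*

*Proof.* For a real polynomial $v$, moving each root with velocity $v(s_j)$ corresponds to the direction $q_v=-\sum_jv(s_j)\chi/(s-s_j)$. Put
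$$\tilde v(s)=\sum_j\frac{v(s)-v(s_j)}{s-s_j}.$$
Then $\partial_{q_v}(1/\chi)=-v\cdot(1/\chi)'-\tilde v/\chi$. Inverting by a contour around the roots gives
$$\partial_{q_v}f=t\,v(D)f+(v'-\tilde v)(D)f.\tag{14}$$

**Proof of (a).** Take $v=-1$, so that $q_v=\chi'$ and $\partial_{q_v}f=-tf$. Then
$$\partial_{q_v}I_{ij}=-2\int tf^{(i)}f^{(j)}+O(I).$$
By (8), this is $O(\omega\int tf^2+I)$ when $i+j\ge1$. Since $|\Lambda(\chi')|\lesssim G$, we obtain
$$\bar t:=\frac1I\int tf^2\lesssim G.\tag{15}$$
If $\bar t>T/4$, the claim follows. Otherwise Markov's inequality and (10) give
$$L\asymp I\le2\int_0^{2\bar t}f^2\lesssim\bar t^{\,2k-1}L^{1/2},$$
so $G\gtrsim L^{1/(4k)}$.

**Proof of (b).** Suppose the claim fails for every choice of constants. Then there is a sequence with $\Delta\to0$, $L\le T^{4k}$, and
$$G=o(T/\log T),\qquad G|a|^{3/2}\to0,\qquad G^k=o(L).\tag{16}$$
We pass to subsequences freely. By (10), $\alpha\lesssim(\log T)/T=o(1/G)$.

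*Step 1: the end of the episode is negligible.* For any step $h>0$, every solution of $\chi(D)\psi=0$ obeys the recurrence
$$\prod_j(e^{hD}-e^{hs_j})\psi=0.\tag{17}$$
If $\alpha h\lesssim1$, this gives $|\psi(T)|\lesssim\sum_{l=1}^k|\psi(T-lh)|$. Square, and average over $h\in[T/\log T,2T/\log T]$. For $\psi=f^{(i)}$, (8) and (15) yield
$$T|f^{(i)}(T)|^2\lesssim\omega^{2i}\log T\int_{T/2}^Tf^2\lesssim\omega^{2i}\,\frac{G\log T}{T}\,I=o(\omega^{2i}I).\tag{18}$$

*Step 2: weakly damped modes carry little energy.* Along a subsequence, each $G\gamma_j$ either tends to zero or stays above a positive constant. Call the root *weak* in the first case and *strong* in the second. Factor $\chi=\chi_{\rm w}\chi_{\rm s}$ accordingly, and write $f=f_{\rm w}+f_{\rm s}$ by partial fractions. Choose $t_0$ such that $G\ll t_0\ll T$ and $t_0\gamma_j\to0$ for all weak roots.

The solutions of $\chi_{\rm s}(D)\psi=0$ have the Takenaka–Malmquist orthonormal basis in $L^2(0,\infty)$ [16]. Its Laplace transforms, indexed by the strong roots, are
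$$\frac{\sqrt{2\gamma_j}}{s-s_j}\prod_{i<j}\frac{s+\bar s_i}{s-s_i}.$$
Let $\gamma\gtrsim1/G$ be the smallest strong decay rate. On $\operatorname{Re}s=-\gamma/2$, each factor in the product has modulus at most $3$. Plancherel's theorem therefore gives $\|e^{\gamma t/2}f_{\rm s}\|_{[0,\infty)}\lesssim\|f_{\rm s}\|_{[0,\infty)}$. Hence
$$\|f_{\rm s}\|_{[t_0,\infty)}=o(\|f_{\rm s}\|).\tag{19}$$

Apply (17) to $f_{\rm w}$, using only the weak roots and $h=t_0$. Solving for the earliest sample gives $\|f_{\rm w}\|\lesssim\|f_{\rm w}\|_{[t_0,T]}$. By (15) and (19), the right side is $o(\|f\|)+o(\|f_{\rm s}\|)$. Since $\|f_{\rm s}\|\le\|f\|+\|f_{\rm w}\|$,
$$\|f_{\rm w}\|=o(\|f\|).\tag{20}$$
In particular, a strong root exists. Thus $a_1\gtrsim1/G$ and $\sum|\gamma_j|\sim a_1$. It follows that $\omega=\max|s_j|$, and (7) gives $\omega^2\lesssim|a|$. By (16),
$$Ga_1\omega+G\omega^3\to0.\tag{21}$$

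*Step 3: the derivative in damping.* Let $\chi_{\rm s}^\sharp=\prod_{\rm strong}(s+\bar s_j)$, and take $q=\chi_{\rm w}(\chi_{\rm s}-\chi_{\rm s}^\sharp)/2$. Then
$$\partial_qf=-\tfrac12(f-\mathcal Bf),$$
where $\mathcal B$ is the causal all-pass filter $\chi_{\rm s}^\sharp/\chi_{\rm s}$. This filter is an isometry of $L^2(0,\infty)$ whose range is orthogonal to $f_{\rm s}$ [16]. By causality it is a contraction on $L^2(0,T)$.

Equations (19) and (20) give $\langle f,\mathcal Bf\rangle=o(I)$, so $\partial_qI=-(1+o(1))I$. Also $\|\partial_qf\|\le\|f\|$ and $\chi(D)^2\partial_qf=0$. By (8), $\partial_qI_{ij}=O(\omega I)$ for $i+j\ge1$. Therefore $\Lambda(q)\to1$.

The coefficient of $s^{k-1}$ in $q$ is $\sum_{\rm strong}\gamma_j\sim a_1$. Its other coefficients are $O(a_1\omega)$, since reflection moves each root by $O(a_1)$. Using (21),
$$a_1\Lambda_1\to1.\tag{22}$$

*Step 4: the derivative in stiffness.* For a fixed real odd polynomial $V$, put $v(s)=\mathrm i\omega V(s/(\mathrm i\omega))$. This is also real and odd. Let $Q$ be the bilinear differential expression with polynomial symbol $(v(x)+v(y))/(x+y)$. Then
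$$(v(D)\psi_1)\psi_2+\psi_1\,v(D)\psi_2=D\,Q(\psi_1,\psi_2).$$
By (14) and (8), $\partial_{q_v}f^{(i)}$ equals $t\,v(D)f^{(i)}$ plus a function of norm $O(\omega^i\|f\|)$. Integrating by parts and using (18), we find $\partial_{q_v}I_{ij}=O(\omega^{i+j}I)$. Keeping the term $i=j=0$ gives
$$\Lambda(q_v)=\frac1I\int\Big(Q(f,f)+2f\,(\tilde v-v')(D)f\Big)+o(1).\tag{23}$$

For $v(s)=s$, the right side tends to $2k-1$ and the left side is $\sum_jja_j\Lambda_j$. The terms with $j\ge3$ are $O(G\omega^3)$. By (21) and (22),
$$a_2\Lambda_2\to k-1.\tag{24}$$
Consequently $\omega^2\gtrsim|a_2|\gtrsim1/G$. Since $Ga_1^2\to0$, we have $a_1=o(\omega)$, and then (7) gives $a_2\asymp\omega^2$. We may therefore assume $s_j/(\mathrm i\omega)\to x_j\in\mathbb R$. Let $\operatorname{mult}(x)$ count the indices with $x_j=x$.

*Step 5: the energy lies on isolated roots.* Set $X=D/(\mathrm i\omega)$. By (8) and a diagonal argument, $\langle p_1(X)f,p_2(X)f\rangle/I$ converges for all polynomials $p_1,p_2$.

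Multiplication by $x$ is symmetric for the limiting form. To see this, integrate by parts. The boundary terms at $T$ vanish by (18). Those at zero vanish because $|f^{(i)}(0)|\lesssim\omega^{i-k+1}$, whereas (9) gives $I\gtrsim\omega^{2-2k}/a_1\gg\omega^{1-2k}$.

The form is positive semidefinite, and all multiples of $\prod_j(x-x_j)$ are null. The finite-dimensional spectral theorem therefore represents it as $\int p_1\bar p_2\,d\mu$, where $\mu$ is a probability measure on $\{x_j\}$.

This set is symmetric about zero. By Hermite interpolation, followed by taking the odd part, choose a real odd $V$ with $V(x_j)=0$ and $V'(x_j)=1$ for all $j$. At these points, the limiting symbols of $Q$ and $v'$ equal $1$, and that of $\tilde v$ equals $\operatorname{mult}(x)$. Thus (23) gives
$$\Lambda(q_v)\to2\int\operatorname{mult}(x)\,d\mu(x)-1 .$$

We can also evaluate $\Lambda(q_v)$ from its coefficients. Since $v$ is imaginary on the imaginary axis, the coefficient of $s^{k-1}$ is
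$$-\sum_j\operatorname{Re}v(s_j)=\sum_j\gamma_j(1+o(1))\sim a_1 .$$
Since $v(s_j)=o(\omega)$, the coefficient of $s^{k-i}$ is $o(\omega^i)$ for $i\ge2$. Equations (21), (22) and (24) now give $\Lambda(q_v)\to1$. Hence $\int\operatorname{mult}\,d\mu=1$, and every atom of $\mu$ has multiplicity one.

*Step 6: conclusion.* Choose an atom $x_j$. From $e^{s_jt}=\prod_{i\ne j}(D-s_i)f$,
$$\frac{\|e^{s_jt}\|^2}{\omega^{2k-2}I}\to\mu(\{x_j\})\prod_{i\ne j}(x_j-x_i)^2>0.$$
If $s_j$ were weak, this differential operator would annihilate $f_{\rm s}$. Then (8) and (20) would make the limit zero. So $s_j$ is strong, and $\|e^{s_jt}\|^2=O(G)$. It follows that $I=O(G\omega^{2-2k})=O(G^k)$ along the subsequence, contradicting (16). ∎

## C Stabilization and imitation

**Proof of Theorem 1.** In a small ball around $\theta_0$, the loss is large by (9). Lemma B.1(a) and (11) then give $|\nabla\log L|\asymp G$, so $|\nabla L|$ is bounded below there. Hence the flow reaches path length $1/C_0$ in finite time.

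Fix $\ell\in[C_0\ell_0,1/C_0]$. Up to this length, $\Delta\lesssim\ell$. Initially $\alpha\lesssim\kappa^{1/k}$, so (10) gives $\log L(\theta_0)\lesssim\log T+T\kappa^{1/k}$. As in Łojasiewicz's length argument, we integrate the length element $-d\log L/|\nabla\log L|$. There are three ranges.

- Where $L\ge T^{4k}$, Lemma B.1(a) bounds the length by $O(\log L(\theta_0)/T)=O(\ell_0)$.
- Where $\ell^{-8k}\le L<T^{4k}$, the same lemma bounds it by $O(\ell^2)$.
- In the remaining range, $0\le\log L\lesssim\min(\log T,\log(1/\ell))$. Lemma B.1(b) gives $1/G\lesssim(\log T)/T+\ell^{3/2}+L^{-1/k}$.

Adding these contributions, and writing $L(\ell)$ for the loss at length $\ell$,
$$\ell\lesssim\ell_0+\ell^{3/2}\log(1/\ell)+L(\ell)^{-1/k}.$$
The implicit constant is independent of $C_0$. Taking $C_0$ large gives $L(\ell)\lesssim\ell^{-k}$.

Now consider any parameter within distance $\ell$ of $\theta_0$ with $L\le T^{4k}$. By (10), $\alpha\lesssim\ell$. By (7), $|\gamma_j|\lesssim\ell$ and $\omega^2\lesssim\ell$. Therefore (9) gives
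$$L\gtrsim\ell^{1-k}\int_0^Te^{-2\gamma_jt}dt\gtrsim\ell^{-k}.$$
This lower bound is immediate when $L>T^{4k}$.

On the trajectory, the first inequality also gives $\int_0^Te^{-2\gamma_jt}dt\lesssim1/\ell$. Since $T\ell$ is large, this forces $\gamma_j\gtrsim\ell$ for every $j$. Hence $1-\rho(P)\asymp\ell$.

Along the whole path up to length $\ell$, monotonicity and Lemma B.1 give $L\gtrsim\ell^{-k}$ and $G\gtrsim1/\ell$. The speed is thus at least of order $\ell^{-k-1}$, so $\tau\lesssim\ell^{k+2}$. Conversely, the energy identity $dL/d\tau=-|d\theta/d\tau|^2$ and Cauchy–Schwarz give $(\ell/2)^2\le\tau L(\ell/2)$. After doubling $C_0$, this yields $\tau\gtrsim\ell^{k+2}$. ∎

**Proof of Proposition 2.** Cauchy's estimate gives $\nabla g_j,\nabla^2g_j=O(r^j)$. The imitation gradient is therefore bounded and Lipschitz near $\theta_0$, uniformly in $N,T$. For small $\tau$, we have $\ell\asymp\tau$ and $\theta-\theta_0=\tau\dot\theta(0)+O(\tau^2)$.

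Since $d_k=-n(1)\nabla K(1)$, Lemma A.1 gives $|a_k|\asymp\ell$ and $|a|\lesssim\ell$. After the substitution $s=|a_k|^{1/k}x$, the polynomial $\chi/|a_k|$ differs from $x^k\pm1$ by $O(\ell^{1/k})$. For $k\ge3$, each of $x^k\pm1$ has a root with real part at least $1/2$. Thus $\alpha\gtrsim\ell^{1/k}$, and (10) completes the proof. ∎

## D The limiting dynamics

### D.1 Proof of Theorem 3

Use the rescaled variables
$$\hat\theta=(\theta-\theta_0)/\eta,\quad \hat a=a/\eta,\quad \hat b=b/\eta,\quad \hat L=\eta^kL,\quad \hat\Lambda=\eta\Lambda.$$
Primes now denote derivatives in $\sigma$, so $\hat L'=-|\hat\theta'|^2$.

**Initial layer.** We first establish three facts for large $T$. The function $\hat L$ is bounded when $\sigma$ is bounded away from zero. The ratio $\ell/\eta$ is bounded when $\sigma$ is bounded. Finally,
$$\lim_{\sigma\downarrow0}\ \limsup_{T\to\infty}\ \ell(\sigma)/\eta=0.\tag{25}$$

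In case (F), all three follow from Theorem 1. That theorem also ensures that Lemma A.2 applies on compact intervals of positive $\sigma$.

In case (G), initially $s_j=-(1+o(1))/(2T)$, so $\chi$ is Hurwitz. It remains Hurwitz while $\Delta$ is small, by (12) and the decrease of $L$. Lemma A.2 gives
$$G\gtrsim\max_i\frac1{b_i}\gtrsim\max\big(L^{1/k},(Lb_1)^{1/(k-1)}\big).$$
The first bound implies $-\hat L'\gtrsim\hat L^{2+2/k}$, and hence $\hat L\lesssim\sigma^{-k/(k+2)}$.

While $\ell/\eta$ is small, $b_1\ge\eta/2$. The second bound then gives $G\gtrsim\hat L^{1/(k-1)}/\eta$, which integrates to $\ell/\eta\lesssim\hat L^{-1/(k-1)}$. By continuity, this estimate persists until $\hat L$ falls to any sufficiently large constant $L_1$. Cauchy–Schwarz controls the rest of the path:
$$\ell(\sigma)/\eta\lesssim L_1^{-1/(k-1)}+\sqrt{\sigma L_1}.$$
This keeps $\Delta$ small and proves the remaining two facts. In both cases, $\hat a(0)\to(\zeta_0,0,\dots,0)$.

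**Equal Routh parameters.** Fix a compact interval of positive $\sigma$. There $\hat a$ and $\hat b$ are bounded. By (12) and the bound on $\hat L$, all $\hat b_i$ and $\hat L$ are bounded above and away from zero. Equation (11) reads
$$\hat\theta'=\hat L\sum_j\hat\Lambda_j\nabla a_j+O(\eta).$$
The energy identity and (A3) therefore bound $\hat\Lambda$ in $L^2(d\sigma)$. By (13),
$$1/\hat b_1-\hat\Lambda_1\to0,\qquad 1/\hat b_i-\hat\Lambda_2\to0\quad(i\ge2)\qquad\text{in }L^2.\tag{26}$$
So $\hat b_2,\dots,\hat b_k$ become equal in $L^2$.

Since $\hat a'$ is bounded in $L^2$, a subsequence of $\hat a$ converges locally uniformly. Its limit has the form $(\zeta,p,0,\dots,0)$, because $a_j=O(|b|^2)$ for $j\ge3$. Thus $\hat b_i\to p/(k-1)$ for $i\ge2$, and $\hat L\to\mathcal E(\zeta,p)$, in $L^2$.

The functions $\hat L$ are monotone and their limit is continuous, so their convergence is locally uniform. By (12), both the sum and the product of $\hat b_2,\dots,\hat b_k$ then converge locally uniformly. Their limits attain equality in the arithmetic–geometric mean inequality. Hence $\hat b_i\to p/(k-1)$ locally uniformly as well.

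**The planar equation.** Let $F$ be a weak $L^2$ limit of $\hat L\hat\Lambda$. Passing to the limit in the equation for $\hat a'$ gives
$$(\zeta',p',0,\dots,0)^\top=\Gamma F.$$
By (26), $(F_1,F_2)=\mathcal E\cdot(1/\zeta,(k-1)/p)=-\nabla\mathcal E$. Eliminating $F_3,\dots,F_k$ leaves a Schur complement of $\Gamma$, which is $\Gamma_{\rm eff}$. This proves (2), with the initial condition supplied by (25).

For uniqueness, use the linear system (4). If $\zeta_0>0$, exactly one orbit passes through $(\zeta_0,0)$. If $\zeta_0=0$, exactly one positive orbit leaves the saddle at the origin. In both cases, $d\sigma=\zeta p\,d\xi/(\nu\mathcal E)$ fixes the parametrization. The full sequence therefore converges.

**Spectrum.** The matrix $J(b)/\sqrt\eta$ converges to the skew-symmetric tridiagonal matrix with constant off-diagonal magnitude $\sqrt{p/(k-1)}$. Its eigenvalues $2\mathrm i\sqrt{p/(k-1)}\cos\vartheta_j$ are simple. The first components of its unit eigenvectors have squared moduli $2\sin^2\vartheta_j/(k+1)$.

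For a unit eigenvector $\psi$ of $J(b)$, the identity $J+J^\top=-2b_1e_1e_1^\top$ gives $\operatorname{Re}s_j=-b_1|\psi_1|^2$ exactly. Continuity of simple eigenpairs and $\varepsilon/\eta=\zeta_0/k$ prove (3). ∎

### D.2 Proof of Corollary 4

By (3), the limiting loop is stable when $\zeta>\zeta_s$ and unstable when $\zeta<\zeta_s$. The weights $2\sin^2\vartheta_j/(k+1)$ sum to one, so $\zeta_s\ge k/2$.

Since $(c+\mu_+)(c+\mu_-)=-(k-1)(c^2+\delta)<0$, formula (5) expresses $\zeta$ as a positive combination of exponentials. It is strictly convex in $\xi$, starts at $k/2$ with negative derivative, and tends to infinity. It therefore crosses $\zeta_s$ exactly once at a positive time.

In the variables $\zeta$, $cp$ and $\sigma/\sigma_1$, the dynamics depend only on $k$ and $\delta/c^2$. As $\delta/c^2\to0$,
$$\mu_-\sim-ck,\qquad \mu_+\sim\frac{(k-1)\delta}{ck}.$$
Taking $c\xi$ bounded in (5) gives Stage 1. Taking $\mu_+\xi$ bounded and $c\xi\to\infty$ gives $2\zeta\sim e^{\mu_+\xi}$, $cp\sim(k-1)\zeta$ and $\mathcal E\sim\mathcal E_*(2\zeta)^{-k}$.

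Integrating $d\sigma=\zeta p\,d\xi/(\nu\mathcal E)$, with dominated convergence in the variable $\mu_+\xi$, yields $\sigma/\sigma_2=(2\zeta)^{k+2}-1+o(1)$. This gives Stage 2 and the formula for $\sigma_s$. As $\xi\to\infty$, the growing exponential in (5) gives the ray of case (F). ∎

### D.3 Proof of Proposition 5

Set $\eta=1/T$, $\zeta=Ta_1$ and $X=T^2(a_2-a_1^2/4)$. Then $I=T^3S(\zeta,X)$, where
$$S(\zeta,X)=\int_0^1e^{-\zeta t}\,\frac{\sin^2(\sqrt X\,t)}{X}\,dt$$
is extended analytically to $X\le0$. Let $t_\zeta$ be the mean of the probability density proportional to $e^{-\zeta t}$ on $[0,1]$. The value of this density at $1$ is $e_\zeta=1-\zeta t_\zeta$. For bounded $\zeta$ and $X\to\infty$, integration by parts gives
$$S\sim\frac{1-e^{-\zeta}}{2\zeta X},\qquad -\partial_\zeta\log S\to t_\zeta,\qquad -X\partial_X\log S=1+\frac{e_\zeta}2\cos(2\sqrt X)+o(1).\tag{27}$$

The other integrals in (6) are $I_{01}=f(T)^2/2$ and $I_{11}=f(T)f'(T)+a_1I_{01}+a_2I$. For bounded $\zeta$ and $X\ge-1$, the explicit formula for $f$ shows that these are $O(\omega I)$. The same holds after applying $\partial_\zeta$ or $(2+X)\partial_X$. They are therefore negligible.

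At $\zeta=0$ we have $\partial_XS<0$ for every $X$. For $X\le0$, this follows from the power series. For $X>0$, it is the inequality $3\sin y<y(2+\cos y)$ with $y=2\sqrt X$. That inequality holds because $y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2$.

By compactness and (27), for small $|\zeta|$ and $X\ge-1$,
$$-\partial_X\log S\asymp(2+X)^{-1}\asymp S.$$
The flow starts at $(\zeta,X)=o(1)$. While $|\zeta|$ is small, it cannot reach $X=-1$, where the loss exceeds its initial value. Hence $G\gtrsim\hat L/\eta$ there. As in D.1, this bound persists until $\hat L$ falls to a large constant, and it gives the three initial-layer facts.

On compact intervals of positive $\sigma$, it follows that $\zeta$ is bounded and $X\asymp T$. The compactness argument of D.1 gives subsequential limits $(\zeta,p)$ starting at the origin, with limiting loss $\mathcal E=H_*(1-e^{-\zeta})/(2\zeta p)$.

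Rescale $p$, time and loss so that $c=\nu=H_*=1$. By (27), each limit satisfies, almost everywhere,
$$(\zeta+p)'=\delta\,\mathcal E\,t_\zeta,\qquad p\,p'=\mathcal E\Big(1-p\,t_\zeta+\frac{o_\sigma e_\zeta}{2}\Big),$$
where $o_\sigma\in[-1,1]$ is the weak limit of the cosine. Near the origin, $0\le\zeta+p\lesssim\delta p^2$, so $\zeta<0$.

As long as $\zeta\le0$, we have $1/2\le t_\zeta<1$ and $e_\zeta\le1+p\,t_\zeta$. The last bracket then lies between $(1-3p\,t_\zeta)/2$ and $(3-p\,t_\zeta)/2$. Thus $p$ reaches $1/4$ in bounded time, with $\zeta+p=O(\delta)$. It then remains in $[1/4,6]$ as long as $\zeta\le0$.

During this period, $\mathcal E\asymp1$ and $(\zeta+p)'\asymp\delta$, with absolute constants. Hence $\zeta\le-1/8$ for a time of order $1/\delta$, and $\zeta$ becomes positive within time $O(1/\delta)$. The slow roots are a complex pair with real part $-a_1/2$, so the sign of $\zeta$ determines stability. These bounds hold for every subsequential limit, which proves the proposition. ∎

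## E Random networks

**Proof of Proposition 6.** Bai and Yin [17] show that $\limsup_{N\to\infty}\|W^j\|\le(j+1)g^j$ almost surely for each fixed $j$. Choose $g<r'<r<1$ and $j_0$ with $(j_0+1)g^{j_0}<r'^{\,j_0}$. With probability tending to one, submultiplicativity then gives $\|W^j\|\le M'r'^{\,j}$ for all $j$, with fixed $M'$. This proves (A1).

For Gaussian $z$, each $g_j$ has conditional variance $|W^jm|^2/N$ given $W,m$. Thus $\kappa\le\sum_jr^{-j}|g_j|=O_{\mathbb P}(N^{-1/2})$.

Wick's formula gives $\langle W^im,W^jm\rangle\to g^{2j}\mathbf 1_{i=j}$ in probability, and likewise for $W^\top$ and Gaussian $z$. The gradients of $g_j$ in $z$, $m$ and $W$ are respectively
$$W^jm,\qquad (W^\top)^jz,\qquad \sum_{i+l=j-1}(W^\top)^iz\,(W^lm)^\top .$$
We recover the diagonal kernel of [5]: $\langle\nabla g_i,\nabla g_j\rangle\to w_j\mathbf 1_{i=j}$. Here $w_j=g^{2j}$ for $z=0$, and $w_j=2g^{2j}+jg^{2j-2}$ for Gaussian $z$. The exponential bounds justify summing these limits.

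Since $K(e^s)=\sum_jg_je^{-js}$, the limit of $\Gamma$ is the Gram matrix, in $L^2(\mathbb N_0,w)$, of the polynomials
$$x\mapsto-[s^{k-i}]\big(\varphi(s)e^{-xs}\big),\qquad i=1,\dots,k.$$
They have distinct degrees $k-i$, so the limit is positive definite. This proves (A3).

Let $\pi_l$ be the monic orthogonal polynomials for $w$, and let $\bar x$ be the mean of the zeros of $\pi_{k-1}$. For the $k$-integrator, $\varphi(s)=1-ks/2+O(s^2)$. After projecting away degrees at most $k-3$, the polynomials for $d_2$ and $d_1$ are a common multiple of
$$\pi_{k-2}\qquad\text{and}\qquad-\Big(\frac k2+\bar x\Big)\pi_{k-2}-\frac{\pi_{k-1}}{k-1}.$$
Therefore
$$c=\frac k2+\bar x,\qquad \delta=\frac{\|\pi_{k-1}\|^2}{(k-1)^2\,\|\pi_{k-2}\|^2}.$$
The zeros are positive because $w$ has infinite support in $[0,\infty)$. Hence $c>k/2$.

For $w_j=g^{2j}$, the $\pi_l$ are Meixner polynomials [18], with recurrence
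$$\pi_{l+1}=\Big(x-\frac{l+(l+1)g^2}{1-g^2}\Big)\pi_l-\frac{l^2g^2}{(1-g^2)^2}\,\pi_{l-1}.$$
The number $\bar x$ is the average of the first fraction over $l=0,\dots,k-2$. The ratio $\|\pi_{k-1}\|^2/\|\pi_{k-2}\|^2$ is the second fraction at $l=k-1$. Substitution gives the stated values of $c$ and $\delta$. ∎
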